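\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount
\newtheorem*{theorem}{Theorem}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\DD{\mathcal{D}}

\begin{document}

\title{\bf Age of information for small buffer systems in series:\\
the range of the service time sets the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Poisson stream of messages sent through $n$ nodes in series, each with
one server and a buffer of $m\ge2$ cells. Servers neither idle nor preempt, and
messages are dropped only on overflow. Service times are i.i.d., not constant,
unknown in advance, and have an exponential moment; $a<b\le\infty$ are the
endpoints of their support. We prove that, up to powers of $\log n$, the
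stationary mean age of information exceeds the total mean service time by
$n^{1-1/\kappa}$ and the throughput is $n^{-1/\kappa}$. Here
$\kappa=1+\lfloor (m-1)b/(b-a)\rfloor$, read as $m$ if $b=\infty$.
The exponent of the age is the same for LIFO, FIFO and every other order of
service, and it increases strictly with the buffer size. In a long enough line,
service times confined to a narrow interval give older information than
exponential ones with the same mean.
\end{abstract}

\section{The background}

A source generates time-stamped messages and a system delivers some of them to a
monitor. The age of information (AoI) at time $t$ is $t$ minus the largest time
stamp delivered by then. Kesidis, Konstantopoulos and Zazanis \cite{KKZ,KKZa}
advocate two principles for keeping it low: a small buffer, and LIFO service. In
\cite{KKZ} they analyze a single non-preemptive LIFO node $\PP_m$ with $m$ cells
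and general service times, in detail for $m=3$. They observe that the mean AoI
increases with $m\ge2$ for deterministic and for exponential service times. We ask
what each principle is worth when messages must cross many such nodes.

Yates \cite{Yates} found the mean AoI of a line of preemptive exponential servers.
For non-preemptive bufferless exponential servers there are formulas for short
lines \cite{KMK} and a recursion for the mean peak age \cite{SSMD}. For general
service times, Bedewy, Sun and Shroff \cite[Theorem 3]{BSS} proved that, given the
buffer sizes, serving the freshest message first is optimal among non-preemptive
work-conserving policies. That result does not give the value of the AoI or its
dependence on the buffer size. We determine both, up to logarithmic factors in the
excess over the service time, for the following system.

There are $n$ nodes in series. Each has $m\ge2$ cells, one of which holds the
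message in service. Messages enter node $1$ when they are generated, at the times
of a Poisson process of rate $\lambda$. Whenever a service starts, its length is
drawn independently from a law $G$ on $(0,\infty)$ with mean $1/\mu$. A rule for
running the nodes is \emph{admissible} if a server never idles while it has a
message, never interrupts a service, and drops a message only when an arrival
finds $m$ messages present. In that case it drops one message, either the arrival
or a waiting one. A departure, and the start of the next service, take place before
a simultaneous arrival. Examples are $\PP_m$, which serves the freshest waiting
message and drops the stalest, and $\BB_m$, which is FIFO and drops the arrival.

The queue lengths regenerate whenever the line is empty, and we consider the system
in steady state. Let $\alpha_n$ be the AoI at the output of node $n$ at a fixed
time, and $\theta_n$ the rate of departures from that node. Let $a$ and $b\le\infty$
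be the infimum and supremum of the support of $G$. If $a<b$, define
\begin{equation}\label{kappa}
\kappa:=\min\{q\ge m:\ (q-m+1)b>qa\}=
\begin{cases}
1+\big\lfloor \frac{(m-1)b}{b-a}\big\rfloor, & b<\infty,\\
m, & b=\infty.
\end{cases}
\end{equation}

\begin{theorem}
Let $m\ge2$ and $\lambda>0$. Suppose that $a<b$ and that
$\int e^{\varepsilon x}dG(x)<\infty$ for some $\varepsilon>0$. There are $C$ and
$n_0$, depending only on $m,\lambda,G$, such that for $n\ge n_0$ and every
admissible rule,
\begin{align}
(\log n)^{-C}n^{1-1/\kappa}&\le \E\alpha_n-n/\mu\le(\log n)^{C}n^{1-1/\kappa},
\label{age}\\
(\log n)^{-C}n^{-1/\kappa}&\le\theta_n\le(\log n)^{C}n^{-1/\kappa}.\label{thr}
\end{align}
If $\kappa\ge3$, then $\alpha_n-n/\mu$ itself satisfies the bounds in \eqref{age},
except with a probability that decays faster than any power of $n$.
\end{theorem}

Here is the intuition. After the first node, arrivals are at least $a$ apart, so
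$\kappa+1$ is the least number of messages that can make an empty node overflow.
Far down the line, messages are sparse, with rate $\rho$ say, and their departure
times perform random walks in the node index $k$. This suggests
$d\rho/dk\approx-\rho^{\kappa+1}$, hence $\rho\approx k^{-1/\kappa}$, with a mean
wait of order $\rho$ at each node. Rate equations of this kind were predicted for
reacting random walks in \cite{Lee} and proved in high dimensions in \cite{Ste}.
The difficulty here is that a general $G$ gives neither a product-form equilibrium
nor a monotone coupling. Steps 5 and 7 below take their place.

\section{The analysis}

If we attach the service times to the successive services of each node, all
admissible rules produce the same arrival and departure epochs. In this section we
study these epochs under $\BB_m$. For that rule we may equally give message $i$ its
own service time $\sigma_{i,k}$ at node $k$. Labels $i\in\Z$ follow the order of
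generation, and message $1$ is the first after time $0$. We continue the line
beyond node $n$ and choose the unit of time so that $G$ has variance $1$. The line
may be thought of as started empty at a remote time, on which no estimate depends.

A message is \emph{alive at $k$} if it departs from node $k$; generation counts as
departure from node $0$. Put
\begin{align*}
N_k(i,j)&:=\text{the number of labels in $[i,j]$ that are alive at $k$},\\
t_k(i)&:=\big(\text{departure time from node $k$ of the last message $\le i$
alive at $k$}\big)-k/\mu .
\end{align*}
``Consecutive at $k$'' means consecutive among the messages alive at $k$. The
\emph{span} of such messages is the time between their first and last departures.
If $i$ is alive at $k$, its \emph{backward path} is defined as follows: $i[k]=i$,
and $i[k'-1]$ is the message that opens the busy period of node $k'$ in which
$i[k']$ is served.

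Let $n$ be large, $\ell:=\lceil\log n\rceil^{10}$ and $K:=4\ell^8$. Constants $c,C$
depend only on $m,\lambda,G$ and may change from line to line. We write
$U\lesssim V$ for $U\le\ell^CV$. An event holds \emph{with overwhelming
probability} (w.o.p.) if its failure probability decays faster than any power of
$n$. Polynomially many such events, with uniform bounds, may be intersected.

Apart from Step 3, the statements below hold w.o.p., simultaneously for all nodes
in $[1,n]$ and all messages generated in $[-n^r,n^r]$, for any fixed $r$. Each proof
moves to an earlier node at most $n$ times. By Step 1, each move shifts the
generation times involved by at most a fixed power of $n$. So it suffices to have
the earlier statements for a larger $r$, and we do not mention the range again.

\paragraph{Step 1.}
We begin with crude bounds. Service times, sojourn times at a node, and gaps between
generation times are at most $\ell$. A busy period of a node $k\ge2$ lasts at most
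$\ell$ and contains at most $\ell$ arrivals. For every label $i$,
\begin{equation}\label{free}
t_{k+s}(i)\ge t_k(i)-\ell\sqrt s ,
\end{equation}
and $t_{k+s}(i)\le t_k(i)+\ell\sqrt s$ if $i$ crosses the nodes in $(k,k+s]$ without
waiting. If $j$ is alive at $k$ and $s\ge1$, then
\begin{equation}\label{gap}
t_k(j)-t_k(j-1)\le3\ell\sqrt s\qquad
\text{if $s=k$, or if $j$ waits at a node in $[k-s,k]$.}
\end{equation}

\paragraph{Step 2.}
Next we compare with lines that lose nothing. If $i$ is alive at $k+s$ and
$J\ge N_k(i[k],i)$, then
\begin{equation}\label{up}
t_{k+s}(i)\le t_k(i[k])+2\sqrt{Js}+\ell(\sqrt s+J).
\end{equation}
If $p$ is alive at $k$ and $J=N_{k+s}(p,j)\ge1$, then
\begin{equation}\label{low}
t_{k+s}(j)\ge t_k(p)+2\sqrt{Js}-\ell(\sqrt s+J).
\end{equation}
Note that \eqref{up} counts messages before the losses and \eqref{low} counts them
after. There are two consequences. First, if $i<j$ and
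$J\ge\max\{1,N_k(i+1,j)\}$, then
\begin{equation}\label{spread}
t_{k+s}(j)-t_{k+s}(i)\le t_k(j)-t_k(i)+5\ell(\sqrt{Js}+J).
\end{equation}
The term $t_k(j)-t_k(i)$ can be omitted if $j$ is alive at $k+s$ and $j[k]\le i$.
Second, say that $\DD_k(\rho,h)$ holds if $N_k(i,j)\le\rho\,(t_k(j)-t_k(i))+h$ for
all $i\le j$. If it holds with $h\ge1$, then
\begin{equation}\label{disp}
|t_{k+s}(i)-t_k(i)|\le h/\rho+2\ell^2\rho s\qquad\text{for every $i$ alive at $k+s$.}
\end{equation}

\paragraph{Step 3.}
This is where $\kappa$ enters.

\paragraph{Step 3a.}
Suppose that $\kappa+1$ consecutive messages have span at most $y$ at some node,
where $y\ge2$. Given their departure times, there is an event of probability at
least $y^{2-\kappa}(C\log y)^{-C}$ on which one of them is lost within the next
$Cy^2$ nodes. The event depends only on their own service times at those nodes.

\paragraph{Step 3b.}
Let $K$ messages enter an otherwise empty line at arbitrary times, and let
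$K\le u\le n$. The probability of a loss at some node in $(u,2u]$ is
$\lesssim u^{1-\kappa/2}$.

\paragraph{Step 4.}
Losses thin out the stream: for all $k$,
\begin{equation}\label{coarse}
\DD_k\big(\ell^Ck^{-1/\kappa},\ \ell^Ck^{1-2/\kappa}\big)\ \text{ holds.}
\end{equation}

\paragraph{Step 5.}
The additive term in \eqref{coarse} leaves room for tight bunches, which we now
exclude. Call $p$ \emph{$x$-crowded at $k$} if it is alive at $k$ and the $K$
consecutive messages ending with $p$ have span at most $x$. Let
$\delta:=1/(2\kappa^2)$.

\paragraph{Step 5a.}
A small crowd descends from a large one. There is $C$ with the following property.
Let $x\ge n^\delta$, $K\le R\le n$ and $\ell^CRx^2<k$. If $p$ is $x$-crowded at $k$,
then at some node in $[k-\ell^CRx^2,k]$ the $R$ consecutive messages ending with $p$
have span at most $\ell^CRx$.

\paragraph{Step 5b.}
There is $C$ such that no message is $\ell^{-C}k^{1/\kappa}$-crowded at a node
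$k\ge n^{1/\kappa}/2$.

\paragraph{Step 6.}
Messages that are not crowded are seldom lost.

\paragraph{Step 6a.}
Let $x\ge n^\delta$ be an integer and $x^2\le s<k/2$. Consider the messages in
$[i,j]$ that are not $x$-crowded at any node in $[k-2s,k]$. The number of them lost
at nodes in $(k-s,k]$ is $\lesssim 1+N_{k-2s}(i,j)\,s\,x^{-\kappa}$.

\paragraph{Step 6b.}
Let $\kappa\ge3$. There is a constant $\gamma$ such that, for $k\ge n^{1/\kappa}$
and $k^{3/4}\le s\le\ell^{-\gamma}k$,
\begin{equation}\label{few}
N_{k-s}(i,j)\le(1+\ell^\gamma s/k)\,N_k(i,j)+\ell^\gamma .
\end{equation}

\paragraph{Step 7.}
Finally, the stream is nowhere too thin. Let $\kappa\ge3$. There is a constant $A$
such that, with $\rho:=\ell^{-A}n^{-1/\kappa}$, for all $k$ and $i\le j$,
\begin{equation}\label{thick}
N_k(i+1,j)\ge\rho\,(t_k(j)-t_k(i))-2\ell^{-\gamma-1}\rho^2n .
\end{equation}

We now prove these statements in order.

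\begin{proof}[\bf\em Proof of Step 1]
Whether node $k$ accepts message $i$ is decided by the input to that node and by the
$\sigma_{j,k}$, $j<i$. So the service times of the accepted messages, listed from any
label onwards, are i.i.d.\ and independent of the earlier nodes.

W.o.p., service times and generation gaps are at most $\log^2n$. Workloads and
sojourn times are then at most $m\log^2n$. Let $k\ge2$. A message $i$ alive at $k-1$
reaches node $k$ at least $\sigma_{i,k-1}$ after the previous one, and brings at most
$\sigma_{i,k}$ work. So node $k$ empties during any stretch of such messages over
which $\sum(\sigma_{i,k-1}-\sigma_{i,k})>m\log^2n$. By the central limit theorem, a
stretch of $\lceil\log^4n\rceil$ messages has this property with probability at
least $c$. W.o.p., one in any $\lceil\log^2n\rceil$ successive stretches has it. This
bounds the busy periods.

Let $q$ be the last message $\le i$ accepted by node $k$. Either $q$ is also the last
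message $\le i$ to arrive there, or the buffer stays full, with $q$ waiting, until
that last arrival. Here we use $m\ge2$. In both cases
\begin{equation}\label{one}
t_k(i)\ge t_{k-1}(i)+\sigma_{q,k}-1/\mu .
\end{equation}
This description shows that the event $\{q=q_0\}$ does not involve $\sigma_{q_0,k}$.
Hence the service times in \eqref{one} are i.i.d.\ as $k$ varies, and Bernstein's
inequality gives \eqref{free}. The bound for a message that does not wait follows in
the same way from its own service times. The gap in \eqref{gap} is at most $\ell$ at
node $0$ and at any node where $j$ waits. From the last such node onwards, apply the
upper bound to $j$ and \eqref{free} to $j-1$.
\end{proof}

\begin{proof}[\bf\em Proof of Step 2]
For a $J\times s$ array of independent variables with law $G$, let $\Lambda(J,s)$ be
the largest sum along a path from $(1,1)$ to $(J,s)$ that increases one coordinate by
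one at each move. This is the time that $J$ simultaneous messages need to cross $s$
nodes with infinite buffers. We approximate it as in \cite{GW,BM}, using three known
facts.
\begin{itemize}
\item[(i)] \cite{KMT} The first $s$ centered partial sums of a row can be coupled with
a standard Brownian motion so that the largest error exceeds $C\log s+z$ with
probability at most $Ce^{-cz}$.
\item[(ii)] \cite{Bar} For independent standard Brownian motions $B_1,B_2,\dots$, put
\[
M_{q,J}(t):=\max_{0=u_{q-1}\le u_q\le\dots\le u_J=t}\
\sum_{i=q}^J\big(B_i(u_i)-B_i(u_{i-1})\big),\qquad M_J:=M_{1,J}(1).
\]
Then $(M_1,\dots,M_J)$ has the law of the largest eigenvalues of the leading
principal submatrices of a $J\times J$ Hermitian matrix $H$ with density proportional
to $e^{-\operatorname{tr}H^2/2}$.
\item[(iii)] $\P(|M_J-2\sqrt J|>C+z)\le2e^{-z^2/2}$. This follows from (ii), Gaussian
concentration, and $\E M_J=2\sqrt J+O(1)$ \cite{LR}.
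\end{itemize}
Apply (i) to each row. For $z\ge1$, outside an event of probability $CJe^{-cz}$, every
centered maximal path sum differs from its Brownian counterpart by at most
$CJ(\log s+z)$. We call this the \emph{Brownian approximation}. Together with (iii),
it shows that w.o.p.
\[
|\Lambda(J,s)-s/\mu-2\sqrt{Js}|\le\ell(\sqrt s+J).
\]

The quantity $t_{k+s}(i)-t_k(i[k])+s/\mu$ is the sum of the service times along the
backward path. These lie on a path in the array whose rows are the messages of
$[i[k],i]$ alive at $k$. For each fixed range of labels, that array is i.i.d.\ given
the first $k$ nodes. This proves \eqref{up}.

For \eqref{low} use another array. Its entry $(q,k')$ is the service time of the
$q$th message $\ge p$ accepted by node $k+k'$. This array is also i.i.d. The $q$th
accepted arrival comes no earlier than the $q$th arrival. By induction, the $J$th
departure from node $k+s$ therefore comes at least $\Lambda(J,s)$ after $p$ leaves
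node $k$.

In \eqref{spread} we may assume that $j$ is alive at $k+s$. Let $k'\ge k$ be the
least node with $j[k']>i$. If $k'=k$, then $t_k(j[k])\le t_k(j)$. If $k'>k$, then
$j[k']$ is served in a busy period opened by a message $\le i$, so
$t_{k'}(j[k'])\le t_{k'}(i)+\ell$. From node $k'$ onwards, apply \eqref{up} to $j$
and \eqref{free} to $i$.

The lower bound in \eqref{disp} follows from \eqref{free}. If $\rho\ell>1/2$, the
upper bound follows from the bound on sojourn times. Otherwise put $J=N_k(i[k],i)$,
so that $t_k(i[k])\le t_k(i)-(J-h)/\rho$. By \eqref{up}, the increment is at most
$h/\rho+2\ell\sqrt{Js}-J/(2\rho)\le h/\rho+2\ell^2\rho s$.
\end{proof}

\begin{proof}[\bf\em Proof of Step 3]
We need two preliminaries. Let consecutive messages cross a node without loss. Their
service times $\sigma_q$, sojourn times $v_q$, arrival gaps $g_q$ and departure gaps
$g_q'$ satisfy
\begin{equation}\label{mono}
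v_q=\sigma_q+(v_{q-1}-g_q)^+,\qquad g'_q=\sigma_q+(g_q-v_{q-1})^+ .
\end{equation}
So the departure gaps can only decrease if the arrival gaps decrease or the first
message is delayed.

Next, for $J>\kappa$ and $0<z\le1$,
\begin{equation}\label{gue}
\P(M_J-M_{J-\kappa}\le z)\le C(Jz)^\kappa,\qquad
\P(M_{\kappa+1}-M_1\le z)\ge cz^\kappa .
\end{equation}
To see this, split $H$ in (ii) into diagonal blocks of sizes $J-\kappa$ and $\kappa$,
and let $Y$ be the sum of their norms. Let $\zeta$ be the image, under the
off-diagonal block, of the top unit eigenvector of the first block. It is a standard
Gaussian vector in $\mathbb C^\kappa$, independent of the diagonal blocks. Compress
$H$ to the plane spanned by that eigenvector and $\zeta$. The resulting $2\times2$
matrix shows that $M_J-M_{J-\kappa}\le z$ forces $|\zeta|^2\le z(z+Y)$. This gives
the first bound. If $J=\kappa+1$ and $H_{11}$ exceeds all eigenvalues of the second
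block by at least $1$, the Schur complement formula gives
$M_{\kappa+1}-M_1\le|\zeta|^2$. This gives the second.

\emph{Step 3b.} Suppose that the first loss in a busy period of a node other than the
first hits the $(q+1)$st arrival. This arrival comes at least $qa$ after the start,
and the $(q-m+1)$st departure comes at most $(q-m+1)b$ after the start. So
$q\ge\kappa$. If service times are at most $\ell$, a loss therefore requires
$\kappa+1$ consecutive arrivals with span at most $K\ell$.

At most $K$ nodes have a loss. If one of them lies in $(u,2u]$, then some node
$k\le2u$ has a loss and is preceded by $w:=\lfloor u/K\rfloor$ nodes without one. Fix
$k$ and condition on the input to these $w$ nodes. By \eqref{mono}, their output gaps
are at least those obtained when all messages enter simultaneously. By the Brownian
approximation and \eqref{gue}, the probability that some $\kappa+1$ consecutive
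outputs have span at most $K\ell$ is $\lesssim w^{-\kappa/2}$. Sum over $k$.

\emph{Step 3a.} Choose $a<a'<b'<b$ with $(\kappa-m+1)b'>\kappa a'$. Let the
\emph{free group} consist of the same $\kappa+1$ messages, with the same service
times, alone in a line with infinite buffers. Call a node \emph{fatal} if the free
group reaches it with span at most $\kappa a'$ and all its service times there are at
least $b'$. Until one of the real messages is lost, their span is at most the free
span, by \eqref{mono}. If the first $\kappa$ are accepted at a fatal node, the last
one then finds $m$ of them still present. So a loss occurs no later than the first
fatal node.

Let $\pi(y)$ be the infimum, over initial spans at most $y$, of the probability of a
fatal node within $C_0y^2$ nodes, where $C_0$ is a large constant. Then $\pi(y)>0$.
Indeed, give the first message service times $\ge b'$ and the others service times
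$\le a'$. After $\lceil y/(b'-a')\rceil$ nodes the span is at most $\kappa a'$.

The Brownian counterpart of the free group started from
$0=x_1\le\dots\le x_{\kappa+1}\le y$ is the Markov process
$X^x_J(t)=\max_{q\le J}\,(x_q+M_{q,J}(t))$. Its span $S^x(t)$ is at least $S^0(t)$.
So \eqref{gue} gives, for $t\ge1$,
\[
\sup_x\P(S^x(t)\le1)\le Ct^{-\kappa/2},\qquad \P(S^0(t)\le1)\ge ct^{-\kappa/2}.
\]
We have $X^x(u)=X^0(u)$ if $M_{1,J}(u)-M_{2,J}(u)\ge y$ for $2\le J\le\kappa+1$. By
time reversal, this difference has the law of $\sqrt u\,(M_J-M_{J-1})$, which is
a.s.\ positive by (ii). Take $u=\lceil C_1y^2\rceil$ with $C_1$ large. The Markov
property at time $u$ gives, for $2u\le t\le3u$,
\[
\P(S^x(t)\le1)\ge ct^{-\kappa/2}-\P\big(X^x(u)\ne X^0(u)\big)\,Cu^{-\kappa/2}
\ge c'u^{-\kappa/2}.
\]
The expected number of integers $t\in[2u,3u]$ with $S^x(t)\le1$ is thus at least
$cu^{1-\kappa/2}$. Given that there is one, the expected number is at most
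$1+C\sum_{t\le u}t^{-\kappa/2}\le C\log u$. So there is one with probability at least
$cy^{2-\kappa}/\log y$.

By the Brownian approximation with $z=C\log y$, for large $y$ the free group reaches a
span of at most $C\log y$ within $3u$ nodes, with at least half this probability.
Restarting there, and taking $C_0\ge8C_1$, we get
\[
\pi(y)\ge \frac{c\,y^{2-\kappa}}{\log y}\,\pi(C\log y)\qquad\text{for large $y$.}
\]
Induction gives $\pi(y)\ge cy^{-\kappa}$. Substituting this on the right-hand side
completes the proof.
\end{proof}

\begin{proof}[\bf\em Proof of Step 4]
We halve the density repeatedly, as Bramson and Griffeath \cite{BG} did for coalescing
walks. For $\rho=\ell,\ell/2,\ell/4,\dots$, put $s(\rho)=\ell^{C_2}\rho^{-\kappa}$ and
$L(\rho)=\ell^3\rho s(\rho)$, where $C_2$ is a large integer. We claim that at every
node $k\ge s(\rho)$, every time window of length $L(\rho)$ contains at most
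$\rho L(\rho)$ departures. For $\rho=\ell$ this holds at all nodes, since w.o.p.\ any
$\ell L$ successive services last longer than $L$.

Assume the claim for $\rho$, write $s,L$ for $s(\rho),L(\rho)$, and let
$k\ge s(\rho/2)\ge2s$. Then $\DD_{k-s}(\rho,\rho L)$ holds. By \eqref{disp}, the
centered time of a message moves by at most $2L$ over the next $s$ nodes. So the
messages in a window of length $L$ at node $k$ come from a window of length $5L$ at
node $k-s$. The latter holds at most $5\rho L$ messages, and their span stays at most
$9L$.

While more than $\rho L/2$ of these messages are alive, they contain $c\rho L$
disjoint groups of $\kappa+1$ consecutive messages with span at most $y:=2+C/\rho$.
The events of Step 3a for these groups are conditionally independent. Each has
probability at least $\pi:=y^{2-\kappa}(C\log y)^{-C}$, and $\pi\rho L\ge\ell$ if
$C_2$ is large. By the Chernoff bound, w.o.p.\ each round of $Cy^2$ nodes removes at
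least $c\pi\rho L$ messages. So at most $\rho L/2$ are left after
$Cy^2/\pi\lesssim\rho^{-\kappa}$ nodes, which is less than $s$ if $C_2$ is large. As
$L(\rho/2)$ is a multiple of $L$, the claim follows for $\rho/2$.

To obtain \eqref{coarse}, take the least $\rho$ with $s(\rho)\le k$, or $\rho=\ell$ if
there is none.
\end{proof}

\begin{proof}[\bf\em Proof of Step 5]
A \emph{$(Q,y)$-train} is a set of $4Q$ consecutive messages with span at most $Qy$.
Let $Q\ge\ell^8$ and $P$ be integers with $24\le P\le\min\{\sqrt Q,y\}/(100\ell)$.
Put $s=\lceil Qy^2\rceil$. We claim that if $i$ is the first message of a
$(Q,y)$-train at a node $k>Ps$, then for some $k'\in[k-Ps,k]$,
\begin{equation}\label{train}
N_{k'}(i[k'],i)\ge PQ/3,\qquad t_k(i)-t_{k'}(i[k'])\le3PQy .
\end{equation}

Cut the backward path of $i$ into $P$ pieces. Start from $k_0=k$ and write
$i_r=i[k_r]$. Let $k_{r+1}$ be the least node in $[k_r-s,k_r]$ for which
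$J_r:=N_{k_{r+1}}(i_{r+1},i_r)\le Q$. The bound on busy periods gives $k_{r+1}<k_r$.
On a piece, the error terms in \eqref{up} and \eqref{low} with $J\le4Q$ are at most
\[
e:=\ell(\sqrt s+4Q)\le Qy/(10P).
\]

We let a second path shadow the first. Let $j_0$ be the last message of the train.
Suppose that $j_r$ is alive at $k_r$ and $N_{k_r}(i_r,j_r)\ge4Q$. Choose $j_{r+1}$
alive at $k_r$ with $N_{k_r}(j_{r+1},j_r)=J_r$. Then $j_{r+1}>i_r$, and
\[
N_{k_{r+1}}(i_{r+1},j_{r+1})\ge J_r+N_{k_r}(i_r+1,j_{r+1})=N_{k_r}(i_r,j_r)\ge4Q .
\]
So the construction continues, whatever losses occur. Put
$\Delta_r=t_{k_r}(j_r)-t_{k_r}(i_r)$. Apply \eqref{up} to $i_r$ and \eqref{low} to
$(j_{r+1},j_r)$. The main terms cancel, leaving $\Delta_{r+1}\le\Delta_r+2e$. Hence
$\Delta_r\le1.2\,Qy$ for all $r\le P$.

Suppose that a piece has full length $k_r-k_{r+1}=s$. Apply \eqref{low} instead to the
$4Q$ consecutive messages at $k_r$ that begin with $i_r$. Since
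$t_{k_{r+1}}(i_r)\ge t_{k_{r+1}}(i_{r+1})$, we get
\[
\Delta_r\ge4\sqrt{Qs}-2\sqrt{Qs}-2e>1.2\,Qy ,
\]
a contradiction. So every piece ends because one more node would bring its count above
$Q$. Therefore $N_{k_P}(i_{r+2},i_r)>Q$ for $r\le P-2$. Summing over even $r$ gives the
first part of \eqref{train}, with $k'=k_P$. Summing \eqref{up} over the pieces gives
the second.

By \eqref{free} and \eqref{train}, the messages of $[i[k'],i]$ have span at most $4PQy$
at node $k'$. So $i[k']$ is the first message of a
$(\lfloor PQ/12\rfloor,50y)$-train, and we can iterate.

\emph{Step 5a.} Start from the $(\ell^8,x)$-train that ends with $p$, and iterate until
$Q\ge R$. Use the largest permitted $P$ each time except the last, when we use the
least permitted $P$ that suffices. The final $Q$ is then at most $3R$. Each iteration
but the last multiplies $Q$ by at least $\min\{Q^{1/4},n^{\delta/2}\}$. So there are
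$O(\log\log n)$ iterations, and $y\lesssim x$ throughout. We end at a node $k'$ and a
message $i'$ with
\[
k-k'\lesssim Rx^2,\qquad N_{k'}(i',p)\ge R,\qquad t_k(p)-t_{k'}(i')\lesssim Rx .
\]
By \eqref{free}, also $t_{k'}(p)-t_{k'}(i')\lesssim Rx$.

\emph{Step 5b.} Choose $R\ge K$, with $R\lesssim k^{1-2/\kappa}$, larger than twice
the additive term in \eqref{coarse}. Suppose that a message is $x$-crowded at $k$,
where $x=\ell^{-C}k^{1/\kappa}$ and $C$ is large. Step 5a gives $R$ consecutive
messages with span $\lesssim Rx$ at a node in $[k/2,k]$. For large $C$ this contradicts
\eqref{coarse}.
\end{proof}

\begin{proof}[\bf\em Proof of Step 6]
\emph{Step 6a.} Put $u=\lfloor x^2/(K^2\ell^3)\rfloor$. For a multiple $k_0$ of $u$ and
a message $q$ alive at $k_0$, define an \emph{experiment}: delete all messages except
the $K$ consecutive ones beginning with $q$, and run these through the next $2u$ nodes.
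The experiment \emph{succeeds} if there is a loss at a node in $(k_0+u,k_0+2u]$.

Let $p$ be one of the messages to be counted, lost at a node
$k_1\in(k_0+u,k_0+2u]$. Consider the $K$ consecutive messages at $k_1-1$ that end with
$p$. If one of them finds some node in $(k_0,k_1]$ busy, its gap to its predecessor at
$k_1-1$ is at most $5\ell\sqrt u$, by Step 1. As $p$ is not crowded, one of them finds
all these nodes empty. Let $q$ be the last such message. Then
$t_{k_1-1}(p)-t_{k_1-1}(q)\le5K\ell\sqrt u$. Since $q$ does not wait, Step 1 gives
$t_{k_0}(p)-t_{k_0}(q)\le x$, and so $N_{k_0}(q,p)<K$. At the nodes in $(k_0,k_1]$, the
messages from $q$ onwards are unaffected by earlier ones. Hence the experiment
$(q,k_0)$ succeeds.

Each success accounts for at most $K$ losses. There are at most
$(N_{k-2s}(i,j)+K)(s/u+2)$ relevant experiments. Split them into classes by the parity
of $k_0/u$ and by the rank of $q$ at node $k_0$ modulo $K$. Within a class they use
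disjoint service times. By Step 3b, each succeeds with conditional probability
$\lesssim u^{1-\kappa/2}$ given the earlier ones. Now apply the Chernoff bound to each
class.

\emph{Step 6b.} Put $y_r=N_{k-rs}(i,j)$. Steps 5b and 6a give, for $r\le\ell$,
\[
y_{r+1}\le y_r+\ell^C+fy_{r+2},\qquad f:=\ell^Cs/k,
\]
and $f\le1/8$ if $\gamma$ is large. So $z_r:=y_r+4\ell^C$ satisfies
$z_{r+1}\le\frac54z_r+\frac18z_{r+2}$. It follows that $z_{r+1}>2z_r$ implies
$z_{r+2}>2z_{r+1}$. There are only polynomially many labels, so such doubling cannot
begin at $r=0$ or $r=1$. Hence $z_2\le4z_0$, and $y_1\le(1+4f)y_0+3\ell^C$.
\end{proof}

\begin{proof}[\bf\em Proof of Step 7]
Put
\[
\rho_k=(2-k/n)\rho,\qquad
d_k(i,j)=\rho_k\,(t_k(j)-t_k(i))-N_k(i+1,j),\qquad
H_k=\ell^{-\gamma-1}\rho^2k+\ell^{2D}\log k .
\]
We shall choose $D$ large, and then $A$. In this proof the powers hidden in $\lesssim$
depend on neither. Since $\kappa\ge3$, the quantity $\rho^2n$ exceeds a positive power
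of $n$. So it is enough to show that $d_k(i,j)\le H_k$ always.

If $k\le\ell^{-3}\rho^{-2}$, then $d_k\le0$ by \eqref{gap}. Let $k$ be larger and put
$s=\lfloor\ell^{-D}k\rfloor$. We show that a violation at $k$ implies one at $k-s$.
Write $H=H_k$ and $\eta=H_k-H_{k-s}$. Then
\[
1\lesssim\ell^{-D}\eta,\qquad \rho^2s\lesssim\eta,\qquad
\ell^{-D}H\lesssim\eta\lesssim\ell^{-D}H .
\]
Call a quantity \emph{negligible} if it is $\lesssim\ell^{-D/2}\eta$.

Take $[i,j]$ minimal under inclusion with $d_k(i,j)>H$, and put
$\Delta=t_k(j)-t_k(i)$. Then $j$ is alive at $k$. Since $d_k$ is additive over adjacent
intervals,
\begin{equation}\label{minimal}
d_k(i,p)>0\quad\text{and}\quad d_k(p',p)>-H\qquad\text{for } i\le p'<p\le j .
\end{equation}

\emph{Crowding is confined to the front of the interval.} Put $R=\lceil2H\rceil$,
$Y=\ell^2\sqrt{Rs}$ and $x=\lfloor\ell^{-C}\sqrt{s/R}\rfloor$, where $C$ exceeds the
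constant of Step 5a by $1$. Note that $\rho Y\lesssim\sqrt{H\eta}$, so $2\rho Y\le H$.
Suppose that $p\in(i,j]$ is $x$-crowded at a node in $[k-2s,k]$. By Step 5a, at some
node in $[k-3s,k]$ the $3R$ consecutive messages ending with $p$ have span at most
$\sqrt{Rs}$. Let $p'$ be the first of them. By \eqref{few} and \eqref{spread},
\[
N_k(p'+1,p)\ge R,\qquad t_k(p)-t_k(p')\le Y .
\]
Thus $d_k(p',p)\le-H$, and \eqref{minimal} forces $p'<i$. Then $t_k(p)-t_k(i)\le Y$,
and \eqref{minimal} gives $N_k(i+1,p)\le2\rho Y$.

\emph{Few messages of $(i,j]$ are lost at the nodes in $(k-s,k]$.} Let $p$ be the last
crowded message as above, if there is one. By \eqref{few}, the number of losses in
$(i,p]$ is at most $2\ell^{\gamma-D}\rho Y+\ell^\gamma$, which is negligible. Step 6a
applies to the other messages. In it we have
$N_{k-2s}(i+1,j)\le4\rho\Delta+\ell^\gamma$, by \eqref{few} and $d_k(i,j)>0$. Also
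$k>\ell^{-3}\rho^{-2}$ gives
\[
x^{-\kappa}\le\ell^{C(D)}\rho^\kappa=\ell^{C(D)-\kappa A}/n ,
\]
where $C(D)$ does not depend on $A$. For large $A$, the number of these losses is
therefore at most $\rho\Delta s/n$ plus a negligible quantity. As
$\rho_{k-s}-\rho_k=\rho s/n$, we conclude that
\begin{equation}\label{X}
X:=\rho_{k-s}\Delta-N_{k-s}(i+1,j)>H-\eta/2 .
\end{equation}

\emph{Moving the interval back.} Put $q=j[k-s]$. If $q\le i$, the second form of
\eqref{spread} gives $X\lesssim\rho^2s+1\lesssim\ell^{-D}H$, contrary to \eqref{X}. So
$q>i$. Let
\[
J=N_{k-s}(q,j),\qquad J_0=\min\{J,\lceil16\rho^2s\rceil\},
\]
and choose $i'$ alive at $k$ with $N_k(i',i)=J_0$. Apply \eqref{up} to $j$, and apply
\eqref{low} and \eqref{few} to $(i',i)$. With
$\varphi(J):=J-\rho_{k-s}(2\sqrt{Js}+\ell J)$, they give
\[
d_{k-s}(i',q)\ge X+\varphi(J)-\varphi(J_0)
-\big[4\rho\ell(\sqrt s+J_0)+\ell^{\gamma-D}J_0+\ell^\gamma+1\big].
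\]
The bracket is negligible. The function $\varphi$ increases on $[16\rho^2s,\infty)$, so
$\varphi(J)\ge\varphi(J_0)$. Hence $d_{k-s}(i',q)>H-\eta=H_{k-s}$, as required.
\end{proof}

\section{The synthesis}

We now prove the theorem.

\paragraph{The throughput.}
The number of departures from node $n$ during $[0,n]$ has mean $n\theta_n$. W.o.p.\ it
is $\lesssim n^{1-1/\kappa}$, by \eqref{coarse}. W.o.p.\ it is also
$\gtrsim n^{1-1/\kappa}$, by \eqref{gap} if $\kappa=2$, and by \eqref{gap} and
\eqref{thick} if $\kappa\ge3$. It never exceeds $mn$ plus the number of messages
generated in $[0,n]$, so the exceptional event does not matter. This proves
\eqref{thr}.

\paragraph{The age as a passage time.}
Fix an admissible rule and run it on the epochs studied above. Call a message
\emph{new} if it is generated after time $0$, and \emph{old} otherwise. Let $T_n$ be
the first time that a new message leaves node $n$. The AoI at time $t\ge0$ exceeds $t$
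precisely when $T_n>t$, up to a null event. By stationarity, $\alpha_n$ has the law of
$T_n$.

Define a \emph{marker}, carried by messages $c_0,c_1,\dots$ of $\BB_m$. Let $c_0=1$. If
$c_{k-1}$ finds at most one message at node $k$, let $c_k=c_{k-1}$. Otherwise let $c_k$
be the first of the waiting messages, and say that the marker \emph{overtakes} all the
waiting messages. Let $F_k$ be the departure time of $c_k$ from node $k$. It is the end
of the first service at node $k$ that starts once the marker has arrived. By induction,
$T_n\ge F_n$ under every admissible rule, with equality under $\PP_m$; compare
\cite[Theorem 3]{BSS}. Write
\[
F_k=F_{k-1}+w_k+\sigma_{c_k,k},\qquad W=w_1+\dots+w_n,
\]
where $w_k\ge0$ is the marker's wait. The event $\{c_k=q\}$ does not involve
$\sigma_{q,k}$, so the $\sigma_{c_k,k}$ are i.i.d.\ with law $G$. Hence
\begin{equation}\label{wald}
\E F_n=1/\lambda+n/\mu+\E W,
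\end{equation}
and w.o.p.\ any $s$ successive $\sigma_{c_k,k}$ have a sum within $\ell\sqrt s$ of
$s/\mu$.

Suppose that $\DD_k(\beta,h)$ holds with $h\ge1$. Since $c_{k+s}\le c_k$, \eqref{disp}
gives
\begin{equation}\label{mark1}
F_{k+s}-F_k-s/\mu\lesssim h/\beta+\beta s .
\end{equation}
The left side is at least $-\ell\sqrt s$. So \eqref{disp} also gives
$t_k(c_k)-t_k(c_{k+s})\lesssim h/\beta+\beta s$. Therefore
\begin{equation}\label{mark2}
\#\{\text{messages overtaken at nodes in }(k,k+s]\}\le N_k(c_{k+s},c_k)
\lesssim h+\beta^2s .
\end{equation}

\paragraph{The upper bound.}
Insert \eqref{coarse} in \eqref{mark1} and \eqref{mark2}, and sum over dyadic ranges of
nodes. W.o.p., $F_n-n/\mu\lesssim n^{1-1/\kappa}$, and the total number $V$ of
overtaken messages is $\lesssim n^{1-2/\kappa}$.

Under the given rule, consider an old message that leaves node $k$ at or after $F_k$.
Either it left node $k-1$ at or after $F_{k-1}$, or it was waiting at node $k$ when the
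marker arrived. So at most $V$ old messages leave node $n$ at or after $F_n$, and one
of the first $V+1$ such departures is new. W.o.p.\ these departures have span
$\lesssim n^{1-1/\kappa}$, by \eqref{gap} if $\kappa=2$ and by \eqref{thick} if
$\kappa\ge3$. Thus $T_n-n/\mu\lesssim n^{1-1/\kappa}$ w.o.p.

To pass to the mean, note that the first $n$ nodes hold at most $mn$ old messages at
time $0$. Apply Step 1 with any $n'\ge n$ in place of $n$. By \eqref{gap},
$\P(T_n>n'^2)$ decays faster than any power of $n'$, uniformly in $n\le n'$. So the
exceptional event contributes $o(1)$ to $\E T_n$.

\paragraph{The lower bound.}
The marker may overtake, but it then lands directly behind another message. We show
that this keeps it waiting. Let $g_k=t_k(c_k)-t_k(c_k-1)\ge0$ be the gap ahead of it.
Let $\xi_k$ be the service time in \eqref{one} for the label $i=c_{k-1}-1$, minus
$\sigma_{c_{k-1},k}$. Given the first $k-1$ nodes, $\xi_k$ is a difference of two
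independent variables with law $G$.

If there is no overtaking at node $k$, then \eqref{one} gives
$g_k\le g_{k-1}+w_k-\xi_k$. If there is, then $g_k$ is a service time. W.o.p.\ it is at
most $\ell$, and the same inequality holds with $2\ell$ added. Summing, we get w.o.p.
\begin{equation}\label{reflect}
\sum_{k<k'\le k+u}w_{k'}\ \ge\sum_{k<k'\le k+u}\xi_{k'}-g_k
-2\ell\,\#\{\text{overtaking nodes in }(k,k+u]\}.
\end{equation}

Let $\kappa=2$. Take $k=0$ and $u=n$, and recall that $V\lesssim1$. By the central
limit theorem, $\E W\ge c\sqrt n$. Now use \eqref{wald}.

Let $\kappa\ge3$. We show that $W\gtrsim n^{1-1/\kappa}$ w.o.p. Take $\rho$ from
Step 7, $s=\lfloor\ell^{-\gamma}n\rfloor$ and $k=n-s$. We may suppose that
$W\le\rho s/4$. Choose $p$ alive at $n$ with $N_n(p,c_n)=\lfloor\rho^2s/4\rfloor$. By
\eqref{few} and \eqref{thick}, $t_k(c_n)-t_k(p)\le(\frac12+o(1))\rho s$. Hence
\eqref{low} gives
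\[
t_n(c_n)\ge t_k(p)+(1-o(1))\rho s\ge t_k(c_n)+(\tfrac12-o(1))\rho s .
\]
On the other hand, $t_n(c_n)\le t_k(c_k)+W+\ell\sqrt s$. So
$t_k(c_k)-t_k(c_n)\ge(\frac14-o(1))\rho s$. Using \eqref{thick} and \eqref{few} again,
\[
N_n(c_n,c_k-1)\ge\rho^2s/10 .
\]
All these messages are overtaken at nodes in $(k,n]$, fewer than $m$ at each node. So
this range contains $\gtrsim n^{1-2/\kappa}$ overtaking nodes.

Put $u=\lfloor n^{2/\kappa}\rfloor$. By Step 5b, $\DD_{k'}(\ell^Cn^{-1/\kappa},K)$ holds
for $k'\ge n/2$. By \eqref{mark2}, any $u$ successive nodes in $(k,n]$ include
$\lesssim1$ overtaking nodes. Let $\tau_1$ be the first overtaking node after $k$, and
$\tau_{r+1}$ the first after $\tau_r+u$. Then $\gtrsim n^{1-2/\kappa}$ of the disjoint
ranges $(\tau_r,\tau_r+u]$ lie in $(k,n]$.

The $\tau_r$ are stopping times in the node index. So, given the earlier ranges, the
sum of the $\xi_{k'}$ over each range exceeds $\sqrt u$ with probability at least $c$.
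W.o.p.\ this happens for $\gtrsim n^{1-2/\kappa}$ ranges. By \eqref{reflect}, each of
them contributes at least $\sqrt u/2$ to $W$. Thus $W\gtrsim n^{1-1/\kappa}$ w.o.p.

Equation \eqref{wald} now gives the lower bound in \eqref{age}. Finally,
$T_n\ge F_n\ge n/\mu+W-\ell\sqrt n$ w.o.p., which gives the last assertion of the
theorem. \qed

\section{Comparisons}

The table lists the exponent $1-1/\kappa$ of the excess age for three laws with
mean $1$.
\begin{center}
\begin{tabular}{l|ccc}
 & $m=2$ & $m=3$ & $m=4$\\ \hline
exponential & $1/2$ & $2/3$ & $3/4$\\
uniform on $[0.5,1.5]$ & $1/2$ & $3/4$ & $4/5$\\
uniform on $[0.9,1.1]$ & $5/6$ & $11/12$ & $16/17$
\end{tabular}
\end{center}

By \eqref{kappa}, one more cell increases $\kappa$ by at least $1$. Fix $2\le m<m'$ and
any $G$ covered by the theorem. For all large $n$, every admissible rule with $m$ cells
has a smaller mean AoI than every admissible rule with $m'$ cells. In particular, the
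ordering of $\PP_2,\PP_3,\dots$ observed in \cite{KKZ} holds pairwise in long lines,
and the FIFO line of $\BB_2$ nodes beats the LIFO line of $\PP_3$ nodes. Of the two
principles, the small buffer is worth a power of $n$ in the excess age. LIFO is worth
at most a power of $\log n$.

For deterministic service times, no message waits after the first node, so the excess
age does not grow with $n$. The theorem shows that this case is singular. For the
uniform law on $[1-\varepsilon,1+\varepsilon]$, the exponent tends to $1$ as
$\varepsilon\to0$. Such service times make messages queue, but seldom make a buffer
overflow.

For the same reason, more variability can help. If $\kappa>m$, replace $G$ by its
mixture with an arbitrarily small proportion of the exponential law with the same mean.
This lowers $\kappa$ to $m$, and so lowers the mean AoI of all sufficiently long lines.

\section{Afterword}

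\noindent
1.\ The theorem identifies the exponents but not the logarithmic factors or the
constants. The prediction in \cite{Lee} suggests a factor $\sqrt{\log n}$ when
$\kappa=2$ and no logarithm when $\kappa\ge3$. We have not proved this. Nor does the
proof give a practical value of $n_0$.

\noindent
2.\ The rate $\lambda$ is fixed as $n$ grows. Rules that throttle the source according
to $n$, or drop messages when there is no overflow, are not covered.

\noindent
3.\ The exponential moment is used from Step 1 onwards. With a power-law tail, a single
long service can collect enough distant messages to fill a buffer, and the exponent may
be different.

\end{document}
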